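# Beating the Factor of Two for Low-Connectivity Survivable Network Design with Arbitrary Demand Pairs and Edge Duplication

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the low connectivity Steiner (LCS) problem, every pair of nodes requires zero, one, or two edge-disjoint paths, and we seek a minimum cost network that provides them. We consider the version with arbitrary demand pairs, Steiner nodes, arbitrary nonnegative costs, and edge duplication. Overlay heuristics and iterative rounding both guarantee a ratio of 2 for this problem. We give a polynomial-time heuristic with ratio at most $2-2.8\cdot10^{-7}$. The main step is a rounding theorem for the branch-addition formulation of Balakrishnan, Magnanti, and Mirchandani, which has separate variables for the two-connected core of a design and for its branches. We round any fractional solution at twice its branch cost plus $2-1/21032$ times its core cost. Combining this theorem with a recent Steiner forest heuristic gives the result. The rounding theorem also holds for proper requirement functions with values at most two.

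## 1. Introduction

Many networks must protect only part of their traffic. Some pairs of sites have to remain connected after any single link failure, while other pairs need just one path. An economical design therefore has a core made of cycles, together with branches that reach the unprotected sites. The two parts interact: a cycle installed for protected traffic can also serve the unprotected sites along it.

We study the basic model of this situation. We are given a connected undirected graph $G:(N,E)$, costs $c_e\ge0$, and symmetric requirements $r_{ij}\in\{0,1,2\}$. The **low connectivity Steiner (LCS) problem** asks for a cheapest design containing $r_{ij}$ edge-disjoint paths between each pair $i,j$. We permit *edge duplication*: the design may use several copies of an edge, paying for each. A pair with $r_{ij}\ge1$ is a *demand pair*. A pair with $r_{ij}=2$ is a *critical pair*, and its members are *critical nodes*. We do not assume that the problem is *unitary*. An optimal design may have many components, each containing many separate two-connected parts.

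Balakrishnan, Magnanti, and Mirchandani [2000], building on Goemans and Bertsimas [1993], asked whether formulations that distinguish the core from the branches lead to better worst-case guarantees. For the LCS problem with edge duplication, their Forest Overlay heuristic has ratio 2. The iterative rounding method of Jain [2001] has the same ratio for all requirement values.

Smaller ratios are known in special cases. When a single set of terminals must be $k$-edge-connected and duplication is permitted, the ratio is at most $3/2$ for $k=2$ (see Goemans and Bertsimas [1993]) and $1+O(1/k)$ in general (Hershkowitz, Klein, and Zenklusen [2024]). With no critical pairs, LCS is the Steiner forest problem. Ahmadi et al. [2025] broke the factor of 2 for that problem, and Gupta and Traub [2025] reduced it to 1.994. To our knowledge, no ratio below 2 has been published for the general LCS problem.

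These special-case results do not combine directly. A Steiner forest heuristic may spend almost twice the cost of the optimal core just to connect the demand pairs, leaving almost nothing for the second paths. Conversely, treating every pair as critical can double the cost of the branches before any approximation error arises.

This paper gives a polynomial-time heuristic with ratio at most $2-2.8\cdot10^{-7}$ for the LCS problem with edge duplication. We first buy a forest for all demand pairs, which costs about the fractional core cost plus twice the fractional branch cost. We then protect the critical pairs for strictly less than the fractional core cost. If the core is too cheap for this saving to matter, the Steiner forest heuristic supplies the saving instead.

Section 2 presents the formulation and the known results that we use. Section 3 decomposes the fractional core, adapting the contraction and splitting method of Chekuri and Shepherd [2009]. The decomposition gives either an inexpensive second forest or a system of connections with no dominant edges. Section 4 uses such a system to protect the forest by two parity corrections, and derives the worst-case bounds.

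Bounding a parity correction by a linear program is due to Wolsey [1980]. The weight of $1/3$ that we place on odd cutsets is familiar from cubic graphs (Kaiser, Král', and Norine [2006], Mömke and Svensson [2016]). A recent preprint (arXiv:2612.37529) proves an integrality gap below 2 for augmenting a single tree. We do not use that result. Here we must augment many trees that share the same fractional edges.

## 2. Modeling LCS problems

For an edge vector $y$, let $c(y)=\sum_e c_ey_e$, and let $y(S)$ be its total weight in the cutset $\{S,N\setminus S\}$. The *connectivity* of two nodes in a weighted graph is the minimum weight of a cutset separating them. Let $Z_{LCS}$ be the optimal value of the LCS problem.

### 2.1 Branch-addition formulation

With edge duplication, the linear programming relaxation of the branch-addition model of Balakrishnan et al. has core variables $z$ and branch variables $b$.

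**Problem [*BRANCH*]:**

$$L_{BRANCH}=\min\ c(z)+c(b)$$

subject to:

$$z(S)\ge2\quad\text{if $S$ separates a critical pair,}\tag{2.1}$$

$$b(S)+\tfrac12z(S)\ge1\quad\text{if $S$ separates a demand pair,}\tag{2.2}$$

$$z,b\ge0.\tag{2.3}$$

Minimum cut computations separate these constraints, so the program is solvable in polynomial time.

**Proposition 1.** $L_{BRANCH}\le Z_{LCS}$.

**Proof:** Given a feasible design, let $b$ count its bridges and $z$ its other edges. The two members of a critical pair lie in the same two-edge-connected component, which gives (2.1). A cutset separating a demand pair contains an edge of the design. That edge is either a bridge or part of a cycle that crosses the cutset twice, which gives (2.2). ♦

### 2.2 Preliminaries

We use four known results. All of the constructions take polynomial time.

**(F1) Forests** (Agrawal, Klein, and Ravi [1995], Goemans and Williamson [1995]). Suppose $y\ge0$ has weight at least 1 in every cutset that separates one of a given list of pairs. Then we can find a forest that connects these pairs and costs at most $2c(y)$.

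**(F2) Splitting off** (Mader [1978], Frank [1992]). Let $s$ be a node without loops in a multigraph with rational weights. A splitting moves equal weight from edges $us$ and $sv$ to a new edge $uv$, which is a loop if $u=v$. We can isolate $s$ by splittings that preserve the connectivity of every two other nodes. This form of the theorem follows by scaling the weights to even integers.

**(F3) Parity correction** (Edmonds and Johnson [1973], Grötschel, Lovász, and Schrijver [1988]). A *$T$-join* is an edge set whose odd-degree nodes are exactly those of $T$. Suppose $|T|$ is even, $y\ge0$, and $y(S)\ge1$ whenever $|S\cap T|$ is odd. Then we can find a distribution over polynomially many $T$-joins that uses each edge $e$ with probability at most $y_e$.

**(F4) Steiner forests** (Gupta and Traub [2025]). The Steiner forest problem has a 1.994-approximation algorithm.

## 3. Decomposing the fractional core

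Fix a rational feasible solution $(z,b)$ of [*BRANCH*], and set

$$\tau=130/131.$$

### 3.1 Eliminations and classes

We maintain a working multigraph whose edges have both a *weight* and a *length*. Initially, edge $e$ has weight $z_e/2$ and length $c_e$. Edges of weight zero are omitted. The *volume* of an edge is its weight times its length, so the initial total volume is $c(z)/2$.

To *eliminate* a node set $D$, we delete the edges and loops inside $D$, contract $D$ to one node, and split off that node using (F2). Each new edge has the combined length of the two edges that it replaces. We keep any loops created at other nodes.

A *route* is a path in $G$ that may also *jump*, at no cost, between two nodes of any one previously eliminated set. The following properties are immediate from the definitions and (F2).

- **(E1)** The connectivity of two surviving nodes never decreases.
- **(E2)** If $S$ contains $D$ or is disjoint from it, the cutset weight of $S\setminus D$ after the elimination is at most that of $S$ before it.
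- **(E3)** The total volume decreases by exactly the volume inside $D$.
- **(E4)** The ends of a working edge of length $\ell$ are joined by a route of cost at most $\ell$.

When we select a working edge, we find its route by a shortest path computation.

We first eliminate the noncritical nodes one at a time. This step leaves the connectivities of the critical nodes unchanged. We then compute a cut tree of the resulting graph (Gomory and Hu [1961]) and delete its edges of value less than $\tau$. We call the remaining components *classes*. Two nodes in one class have connectivity at least $\tau$. By (2.1), each critical pair has connectivity at least 1, and so lies within a class.

Root the cut tree, and order the classes so that every class follows its descendants. We will make two separate passes through the classes in this order. Both start from the working graph on the critical nodes, and both eliminate only subsets of the current class.

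A class together with its descendants has cutset weight less than $\tau$. Property (E2) therefore implies that, in either pass,

$$\text{while class $A$ is processed, its surviving nodes have cutset weight less than $\tau$.}\tag{3.1}$$

### 3.2 Coarse pass

For each class $A$ in turn, the coarse pass selects a minimum length spanning tree from the working edges inside $A$. It then eliminates all of $A$. The following argument is essentially that of Chekuri and Shepherd [2009].

**Proposition 2.** The edges selected by the coarse pass have total length at most $c(z)/\tau$.

**Proof:** Consider a partition of the current class $A$ into $p\ge2$ parts. By (E1), each part has cutset weight at least $\tau$. By (3.1), the edges between different parts therefore weigh at least $\tau(p-1)/2$. In particular, a spanning tree exists.

Let $p(s)$ be the number of components of $A$ under its internal edges of length at most $s$. The minimum spanning tree has length $\int_0^\infty(p(s)-1)\,ds$. The internal edges longer than $s$ weigh at least $\tau(p(s)-1)/2$. Integrating, the tree's length is at most $2/\tau$ times the volume inside $A$. By (E3), these volumes sum to at most $c(z)/2$. ♦

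### 3.3 Fine pass

The coarse pass loses a factor of $1/\tau$. The fine pass avoids this loss and makes a small saving in every class.

To process class $A$, start with each of its nodes as a *block*. Repeat the following step until no node of $A$ survives.

> If some block has cutset weight less than 1, eliminate it. Otherwise, select a shortest working edge joining two blocks, and merge those blocks.

In the second case, (3.1) guarantees that such an edge exists. Within a class, the selected lengths are nondecreasing, because an elimination creates an edge between two blocks only from two edges that already joined blocks.

Let $t_A$ be the last length selected in class $A$, and let $t=\sum_At_A$.

**Proposition 3.** Every critical pair lies within one eliminated block. The routes of the selected edges connect every critical pair in $G$, at a total cost of at most

$$c(z)-(1-\tau)\,t.$$

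**Proof:** By (E1), a block of cutset weight less than 1 cannot separate a surviving critical pair. Hence the two members of a pair are eliminated together. A selected route jumps only within blocks eliminated earlier. By induction, the edges of $G$ on the selected routes therefore connect every eliminated block.

To bound the cost, consider a block $D$ of class $A$ at the moment of its elimination. Let $\beta_D<1$ be its cutset weight and $v_D$ its internal volume. Let $s_D$ be the last length selected in $A$ up to this moment, or zero if there is none.

Fix $s$ with $0\le s<s_D$. Consider the earlier moment when the pass is about to select its first edge longer than $s$ in class $A$. At that moment, $D$ consists of some number $p(s)$ of blocks, each with cutset weight at least 1. Each edge leaving one of these blocks either leaves $A$ or is longer than $s$. Mark the end of each such edge at the block that it leaves. The marked ends have total weight at least $p(s)$.

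Until $D$ is eliminated, the edges from $D$ to nodes outside $A$ do not change. The other edges can only be extended at their far ends, which preserves the weight of the marked ends and does not reduce lengths. So, when $D$ is eliminated, each marked end belongs either to an edge leaving $D$ or to an internal edge or loop longer than $s$. The internal edges longer than $s$ thus weigh at least $(p(s)-\beta_D)/2$.

The selected edges in $D$ consequently have total length

$$\int_0^{s_D}(p(s)-1)\,ds\ \le\ 2v_D-(1-\beta_D)s_D.$$

For the last block of $A$, we have $s_D=t_A$ and, by (3.1), $\beta_D<\tau$. Summing over all blocks and using $\sum_Dv_D\le c(z)/2$ proves the bound. ♦

### 3.4 A system of links

The vector $b+z/(2\tau)$ has weight at least 1 in every cutset that separates a demand pair or two nodes of one class. By (F1), we can find a forest $F$ that connects every demand pair and every class, with

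$$c(F)\le c(z)/\tau+2c(b).\tag{3.2}$$

This step relies on the branch-addition formulation. The classes are defined by the fractional core, and the forest is rounded from a vector that contains that same core.

A *link* consists of two critical nodes in one tree of $F$, together with edges of $G$ that join these nodes when combined with the *other* trees of $F$. The cost of the link is the cost of those edges, and buying the link means buying new copies of them. A link *covers* the edges of $F$ on the tree path between its ends. Buying it places each of these edges on a cycle.

We regard a set $K$ of links as a graph on the critical nodes. Let $c(K)$ be its total cost. Let $m(K)$ be the sum, over the components of $K$, of the largest link cost in the component.

**Proposition 4.** We can find a set $K$ of links that connects every critical pair and satisfies, for some $\Delta\ge0$,

$$c(K)\le c(z)/\tau-3\Delta\qquad\text{and}\qquad m(K)\le4t+4\Delta.$$

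**Proof:** Consider a route selected in either pass. Its ends lie in one class, and hence in one tree of $F$. Each of its jumps also lies within one tree of $F$. Cut the route at those jumps that lie in the same tree as its ends. The pieces are links, apart from pieces with equal ends, which we discard. These links cost no more than the route. They connect the ends of the route, provided that other links already connect the ends of each jump at which we cut.

Convert all routes of the coarse pass in this way. By induction over the classes, the resulting links connect every class. By Proposition 2, they cost at most $c(z)/\tau$.

Each component $Q$ of this link graph is a union of classes. Let $t_Q$ be the largest value $t_A$ among them, so that $\sum_Qt_Q\le t$. Delete the links of $Q$ that cost more than $4t_Q$. If there are $d_Q$ such links, $Q$ breaks into at most $d_Q+1$ *fragments*.

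Now scan the routes of the fine pass in the order of their selection. Whenever the current links do not connect the ends of a route, add the links of that route. Every block in which the route jumps is already connected, so this addition connects its ends. At the end of the scan, the resulting set $K$ connects every block, and hence every critical pair.

An addition for a route with ends in $Q$ costs at most $t_Q$ and reduces the number of components that meet $Q$. There are therefore at most $d_Q$ such additions. With $\Delta=\sum_Qd_Qt_Q$, we obtain the bound on $c(K)$.

The most expensive link in a component of $K$ was either retained from some $Q$ or added for a route with ends in some $Q$. In both cases it costs at most $4t_Q$, and the component contains a fragment of $Q$. Thus $m(K)\le\sum_Q4t_Q(d_Q+1)\le4t+4\Delta$. ♦

## 4. Worst-case analysis of the Forest Completion heuristic

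We now add edges to $F$ to protect the critical pairs. In Sections 4.1 to 4.3, $K$ may be any set of links that connects every critical pair.

An edge of $F$ is *exposed* if it lies on the path in $F$ between some critical pair. A design containing $F$ is feasible if every exposed edge lies on a cycle. We contract the unexposed edges of $F$, both in $F$ and in $G$. This is harmless, since a cycle in a contraction of the design extends to a cycle in the design.

For an exposed edge $g$, let $K(g)$ be the set of links of $K$ that cover it. This set is nonempty, because $g$ separates a critical pair that $K$ connects. Let $w(g)$ be the smallest cost of a link in $K(g)$.

A link is *essential* if it is the only member of $K(g)$ for some $g$. Let $\nu$ be the total cost of the inessential links. We describe two completions, one effective when $\nu$ is large and the other when $\nu$ is small.

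### 4.1 Completion by pruning

The first completion uses a three-coloring result of Cheriyan, Jordán, and Ravi [1999]. We include a short proof by top-down coloring, a method also used by Iglesias and Ravi [2017].

**Proposition 5.** We can make $F$ feasible at an additional cost of at most $c(K)-\nu/3$.

**Proof:** Root each tree. The tree path of a link has a top node and at most two downward legs. Color the links with three colors, in nondecreasing order of the depth of their top nodes.

When we color a link, any earlier link that covers an edge of one of its legs also covers all higher edges of that leg. Hence the edges of a leg that have so far received exactly one color have all received the same color. Give the new link a color different from these at most two colors.

Every edge covered by two or more links now has at least two colors. We may therefore discard all inessential links of any one color. The best choice saves at least $\nu/3$. ♦

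### 4.2 Pockets and strands

The second completion protects most edges by parity corrections, and repairs the others with links. Its danger is that one expensive link might be the only repair for a long series of edges, any one of which could be missed. We therefore group such edges and treat each group as a unit.

Two exposed edges $f,f'$ are *twins* if $K(f)=K(f')$. A family of twins lies on the tree path of any link that covers it, and so is linearly ordered.

For consecutive twins $f,f'$, their *pocket* is the part of the tree between them, that is, the middle component after deleting $f$ and $f'$. The *spine* of the pocket is its path from $f$ to $f'$, which may be a single node.

No link has exactly one end in a pocket, since such a link would cover exactly one of the two twins. Each component of $K$ thus lies entirely inside or entirely outside the pocket. Because $K$ connects the critical pairs, it follows that

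$$\text{the path of a critical pair contains all or none of a family of twins.}\tag{4.1}$$

The pocket of $f,f'$ is *light* if every link with both ends in it costs less than $w(f)$.

**Proposition 6.** We can find links of total cost at most $\nu+2m(K)$ that cover the spines of all light pockets.

**Proof:** We first show that any two light pockets are nested or disjoint. Let $P$ be bounded by $f,f'$ and $P'$ by $h,h'$, with $w(f)\le w(h)$. Suppose that $h$ lies inside $P$. The links inside $P$ cost less than $w(h)$, so none of them covers $h$. Every link in $K(h)$ then passes through $P$. Thus $h$ lies on the spine of $P$ and $K(h)=K(f)$, which contradicts the fact that $f,f'$ are consecutive twins.

The same argument applies to $h'$. Hence $P$ is contained in $P'$ or is disjoint from it. If $P\subseteq P'$, the spine of $P'$ either avoids $P$ or crosses it along the spine of $P$, since only two tree edges leave $P$.

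Now let $Q$ be a component of $K$ that lies in some light pocket, and let $P$ be the smallest such pocket. Project each node of $Q$ to the nearest node, in the tree, of the spine of $P$. If all projections coincide, choose no links from $Q$.

Otherwise, let $a$ and $a'$ be the two extreme projections. Among the paths of links from a node projecting to $a$ to a node projecting to $a'$, choose one with the fewest links. No interior node of this path projects to $a$ or $a'$. Its links cover every edge of the spine of $P$ that any link of $Q$ covers.

Only the first and last links of this path can be essential. To see this, suppose that a link $\ell$ on the path is the only link covering an edge $g$. Then $g$ lies inside $P$. It is not on the spine, because the links covering the boundary of $P$ also cover the spine. So $g$ cuts off a subtree whose nodes all have the same projection. The path of links enters or leaves this subtree only through $\ell$. Hence the entire portion of the path on one side of $\ell$ lies in the subtree. That portion contains an end of the path, and so it contains no other node.

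The links chosen from all components therefore cost at most $\nu+2m(K)$.

Finally, let $g$ lie on the spine of any light pocket $P'$. Since $g$ is not a twin of the boundary edges, some link inside $P'$ covers it. Let $Q$ be the component of that link, and let $P\subseteq P'$ be the smallest light pocket containing $Q$. The edge $g$ lies inside $P$, and hence on the spine of $P$. So the links chosen from $Q$ cover it. ♦

A *strand* is a maximal sequence of consecutive twins in which all intervening pockets are light. The strands partition the exposed edges. All edges of a strand $\pi$ have the same value of $w$, which we denote by $w(\pi)$. One link of cost $w(\pi)$ covers the entire strand.

**Proposition 7.** $\displaystyle\sum_\pi w(\pi)\le2\,c(K)+2\,m(K)$.

**Proof:** Fix $s\ge0$, and call a link *heavy* if it costs more than $s$. Let $k(s)$ be the number of heavy links, and let $q(s)$ be the number of components of $K$ that contain one.

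Contract every forest edge $g$ with $w(g)\le s$. Mark each resulting node that contains an end of a heavy link. The two ends of any other link now lie in the same node, so at most $k(s)+q(s)$ nodes are marked.

Every remaining edge is covered, and only by heavy links. In particular, every leaf is marked. The remaining edges therefore decompose into at most $2(k(s)+q(s))$ paths whose interior nodes are unmarked and have degree two.

Consider two edges that meet at such an interior node. No link covers exactly one of them, so they are twins. The contracted edges between them have $w\le s$, so they are consecutive twins. Their pocket is the interior node, which contains no heavy link, and so the pocket is light.

Each of the paths thus lies within one strand. Hence at most $2(k(s)+q(s))$ strands have $w(\pi)>s$. Integrating over $s$ proves the result, since $\int k(s)\,ds=c(K)$ and $\int q(s)\,ds=m(K)$. ♦

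### 4.3 Completion by two parity corrections

**Proposition 8.** We can make $F$ feasible at an additional cost of at most

$$\tfrac23\,c(z)+\tfrac29\,c(K)+\tfrac{20}9\,m(K)+\nu.$$

**Proof:** Buy the links of Proposition 6, and contract the forest edges that they cover. Twins are covered by the same links, so each strand either disappears or survives entirely. The spines of light pockets are now contracted, so each surviving strand is a path.

For each surviving strand, add to the contracted graph $G$ an *artificial edge* joining its ends. Let $T$ be the set of nodes incident to an odd number of artificial edges. Give weight $1/3$ to every artificial edge and weight $z_e/3$ to every edge $e$ of $G$.

We claim that these weights satisfy the condition in (F3). If $|S\cap T|$ is odd, the cutset of $S$ contains an odd number of artificial edges. If it contains three or more, its weight is at least 1.

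Suppose it contains exactly one, belonging to strand $\pi$. Since the edges of $\pi$ are exposed, (4.1) gives a critical pair whose path contains $\pi$ and is a union of entire strands. The strand $\pi$ crosses the cutset an odd number of times, and every other strand crosses it an even number of times. Hence $S$ separates this pair. By (2.1), the cutset has weight at least $2/3+1/3=1$. This proves the claim.

Now let $J$ be a $T$-join. Take new copies of the edges of $G$ in $J$, together with the strands whose artificial edges are *not* in $J$. The resulting graph has even degree at every node. So buying the edges of $G$ in $J$ places every edge of these strands on a cycle.

Draw two independent $T$-joins from the distribution in (F3), and buy their edges in $G$. Their expected cost is at most $2c(z)/3$. A strand can remain unprotected only if its artificial edge lies in both joins, which has probability at most $1/9$. For each such strand $\pi$, buy a link of cost $w(\pi)$.

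By Propositions 6 and 7, the total expected cost is at most

$$\nu+2m(K)+\tfrac23c(z)+\tfrac29\big(c(K)+m(K)\big).$$

Trying every pair of joins in the support of the distribution achieves this bound deterministically. ♦

Weighting the bounds of Propositions 5 and 8 by $3/4$ and $1/4$ cancels $\nu$, and gives the following result.

**Corollary 9.** The cheaper of the two completions costs at most

$$\tfrac16\,c(z)+\tfrac{29}{36}\,c(K)+\tfrac59\,m(K).$$

### 4.4 The heuristic and its worst-case ratio

Given a solution $(z,b)$ of [*BRANCH*], the *Forest Completion heuristic* constructs three designs and returns the cheapest.

**Design 1:** Apply (F1) to $b+z/2$ to connect all demand pairs. Add new copies of the edges on the routes of the fine pass.

**Design 2:** Construct $F$ and $K$ as in Section 3.4. Add the cheaper of the two completions.

**Design 3:** Connect all demand pairs with a Steiner forest heuristic. Add new copies of the edges on the routes of the fine pass.

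Designs 1 and 3 are feasible because they connect each critical pair twice, using disjoint copies of edges.

**Theorem 10.** For the LCS problem with edge duplication, any rational feasible solution $(z,b)$ of [*BRANCH*] can be rounded in deterministic polynomial time to a feasible design of cost at most

$$\Big(2-\frac1{21032}\Big)c(z)+2\,c(b).$$

**Proof:** Let $L=c(z)+c(b)$. By (F1) and Proposition 3, Design 1 costs at most

$$c(z)+2c(b)+c(z)-(1-\tau)t=2L-\frac t{131}.\tag{4.2}$$

By (3.2), Corollary 9, and Proposition 4, Design 2 costs at most

$$\frac{c(z)}\tau+2c(b)+\frac{c(z)}6+\frac{29}{36}\Big(\frac{c(z)}\tau-3\Delta\Big)+\frac59(4t+4\Delta).$$

The coefficient of $\Delta$ is $20/9-29/12<0$. The coefficient of $c(z)$ is $\frac16+\frac{65}{36}\cdot\frac{131}{130}=\frac{143}{72}$. So Design 2 costs at most

$$2L-\frac{c(z)}{72}+\frac{20}9t.\tag{4.3}$$

Suppose the cheaper of the two designs costs $2L-\eta$. By (4.2), $t\le131\eta$. Then (4.3) gives

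$$\frac{c(z)}{72}\le\eta+\frac{20}9\cdot131\,\eta=\frac{2629}9\,\eta.$$

Thus $\eta\ge c(z)/21032$. ♦

**Example 1.** The coefficient 2 on the branch cost cannot be reduced. Consider a ring of $n$ unit cost edges in which every pair requires one path. The solution $z=0$, $b_e=1/2$ costs $n/2$, while every design costs at least $n-1$. ♦

Design 3 handles instances of this kind, in which the fractional core is inexpensive.

**Theorem 11.** Suppose the Steiner forest problem has a polynomial-time heuristic with ratio $2-\gamma$. Then the LCS problem with arbitrary demand pairs, nonnegative costs, and edge duplication has a polynomial-time heuristic with ratio $2-\gamma/21033$. In particular, it has one with ratio at most $2-2.8\cdot10^{-7}$.

**Proof:** Apply the Forest Completion heuristic to an optimal solution of [*BRANCH*], and let $Z^{FC}$ be the resulting cost. By Proposition 1 and Theorem 10,

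$$Z^{FC}\le2Z_{LCS}-c(z)/21032.$$

The optimal Steiner forest costs at most $Z_{LCS}$. By Proposition 3, Design 3 therefore gives

$$Z^{FC}\le(2-\gamma)Z_{LCS}+c(z).$$

Adding 21032 times the first inequality to the second yields $Z^{FC}\le(2-\gamma/21033)Z_{LCS}$. By (F4), we may take $\gamma=0.006$. ♦

The same calculation gives a bound relative to linear programming values. The bidirected cut relaxation of the Steiner forest problem has integrality gap at most $2-1/115000$ (arXiv:2612.47077). Let $L_{BCR}$ be its value for our demand pairs. Using an optimal Steiner forest in Design 3 shows that

$$Z_{LCS}\le\Big(2-\frac1{115000\cdot21033}\Big)\max\{L_{BRANCH},\,L_{BCR}\}.$$

### 4.5 Other cases

**(i) Proper requirement functions**

A function $f$ on node sets is *proper* if $f(\emptyset)=0$, $f(S)=f(N\setminus S)$, and $f(S\cup S')\le\max\{f(S),f(S')\}$ for disjoint sets $S,S'$. A design must then have at least $f(S)$ edges in the cutset of $S$. Suppose $f$ takes values in $\{0,1,2\}$ and is given by an oracle. We impose (2.1) when $f(S)=2$, and (2.2) when $f(S)\ge1$.

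**Corollary 12.** With edge duplication, Theorem 10 holds for every such function $f$. Moreover, a heuristic with ratio $2-\gamma$ for the requirement $\min\{f,1\}$ gives one with ratio $2-\gamma/21033$ for $f$.

**Proof:** Suppose $y(S)\ge1$ whenever $f(S)\ge j$, where $j\in\{1,2\}$. Delete the edges of value less than 1 from a cut tree of $y$. The complement of each resulting component is a disjoint union of sets with $y(S)<1$. By properness, every union of these components has $f<j$. Hence every set with $f(S)\ge j$ separates a pair whose connectivity under $y$ is at least 1.

Given $(z,b)$, declare a pair critical if its connectivity under $z/2$ is at least 1. Declare it a demand pair if its connectivity under $b+z/2$ is at least 1. Then $(z,b)$ is feasible for this LCS instance, and every design for the instance satisfies $f$. This proves the first statement.

Now apply the first paragraph to an integer design divided by $j$. Every set with $f(S)\ge j$ separates a pair that the design joins by $j$ edge-disjoint paths, so the proof of Proposition 1 remains valid. The linear program is solvable using cut trees for separation (Gabow, Goemans, and Williamson [1998]). The proof of Theorem 11 then applies. ♦

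**(ii) Triangular costs without edge duplication**

**Corollary 13.** Suppose that $G$ is complete, that the costs satisfy the triangle inequality, and that every component of the graph formed by the critical pairs has at least three nodes. Then the ratio of Theorem 11 also holds without edge duplication.

**Proof:** Permitting duplication does not increase the optimal value. It therefore suffices to remove the parallel edges from the heuristic design without increasing its cost.

A two-edge-connected component with just two nodes contains no critical pair, so we keep only one of its edges. In a larger component, we use the shortcutting of Frederickson and JáJá [1982]. While the component has a cut node, replace two edges that lead from this node into different biconnected pieces by one direct edge. This step preserves two-edge-connectivity and does not increase the cost. Once the component is biconnected, its parallel copies can be deleted. ♦

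## 5. Conclusions

We have shown that the factor of 2 is not the limit for the LCS problem with edge duplication, even with arbitrary demand pairs. Separating the core from the branches is central to the argument. The core variables support a saving through parity corrections or a cheaper second forest, with no additional loss on the branches. Any improvement on 2 for the Steiner forest problem then carries over.

The numerical improvement is very small, and we have not optimized the constants. Our results do not cover requirements of three or more, since the parity argument uses the fact that the cutsets needing protection contain a single forest edge. Nor do they cover general costs without edge duplication, since the heuristic may buy an edge for both the forest and its completion.
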